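# Black-Box Certification Beyond Ellipsoids: A Tight Limit for Arbitrary Smoothing Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical smoothing noise certifies an $\ell_\infty$ ball only by certifying the Euclidean ball around it. Zhang et al. (2020) proposed non-spherical noise to avoid this waste, and suggested tightening their bound with additional constraints. We determine how far both ideas can go. Suppose that an arbitrary noise and an arbitrary $N$-query certifier guarantee a score of $1/2+\gamma$ on an $\ell_q$ ball with $q\ge2$. Then a second noise, independent of the classifier, certifies an enclosing ellipsoid shrunk by a factor $O(\gamma^{-1}\sqrt{\log(N/\gamma)})$, using only a total variation bound. An explicit classifier shows that this is tight. For small $\gamma$ and $N\ge\gamma^{-2}$, the largest gain of an $\ell_q$ certificate over all ellipsoidal certificates in their framework is $\Theta(\min\{d^{1/2-1/q},\gamma^{-1}\sqrt{\log N}\})$ for $q\ge2$, and $\Theta(d^{1/q-1/2})$ for $q\le2$.

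## 1 Introduction

Randomized smoothing [2] usually certifies an $\ell_\infty$ radius $r$ in dimension $d$ by certifying the $\ell_2$ radius $\sqrt d\,r$. Zhang, Ye, Gong, Zhu and Liu [1, Proposition 4] observed that the two tasks are equivalent for their spherical distributions. They therefore designed a mixed norm distribution, $\pi(z)\propto\|z\|_\infty^{-k}\exp(-\|z\|_2^2/2\sigma^2)$, which follows the shape of the cube. They named two directions for further progress: better methods for $\ell_q$ attacks, and more constraints in their functional optimization.

This raises a question that bounds on the noise variance do not answer. *For a given classifier, how much better can a certificate tailored to the cube be than the best certificate for an ellipsoid around it?* An answer must cover irregular noise, since the distributions of [1] already have unbounded densities. It must also cover certifiers that measure more than one probability.

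**Our Contributions** We prove a regularity theorem for arbitrary probability measures. After a random shift within the attack region, and the deletion of a random set that queries are unlikely to hit, every noise becomes Lipschitz in total variation with respect to an enclosing ellipsoid (Theorem 1). This converts any black-box $\ell_q$ certificate with $q\ge2$ into an ellipsoidal one, with a dimension-free loss and no retraining (Theorem 2). We then determine the largest gain from tailoring the noise, up to absolute constants, for every $q\in[1,\infty]$ (Theorem 3). For $\ell_\infty$ attacks the gain is $O(\sqrt{\log N})$ at a fixed margin. It reaches order $\sqrt d$, with only $O(d)$ samples, when the margin is $d^{-1/2}$.

## 2 Related Works

**Randomized Smoothing** Cohen et al. [2] gave the tight Gaussian certificate, and [1, 3, 4] studied other distributions. Eiras et al. [5] certified ellipsoids with anisotropic noise. Mohapatra et al. [6] and Li et al. [7] added constraints, obtained respectively from derivatives of the smoothed classifier and from a second sampling distribution. Theorem 2 covers the sample-based versions of these methods.

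**Limits of Smoothing** Blum et al. [8] showed that $\ell_q$ robustness for $q>2$ forces large noise variance. Kumar et al. [9] bounded the certified radius for several families of noise. Related optimality results in differential privacy fix the mean squared error [10, 11].

The closest work is Yang et al. [3, Theorem 7.3]. They use cotype to prove a $d^{1/q-1/2}$ barrier, assuming that total variation between nearby inputs is a small fraction of that between distant inputs. They allow input-dependent noise, which we do not. For additive noise, we need no assumption on total variation or moments. Our comparison holds for each classifier separately, produces an entire certified ellipsoid, and is matched by an example.

**Mathematical Tools** The link between admissible shifts of a measure and Hilbert space goes back at least to Shepp [12]. Our clipping step follows the truncation proof of Grothendieck's inequality, and our ellipsoid comes from Pietsch's domination argument; see [13]. We also use the Gaussian form of the level-one inequality [14]. Guo et al. [15, Lemma 3.3] use convex separation, as we do, to control many directional variations with one density. Our example uses a set of density above $1/2$ with small induced degree, an idea from Chung et al. [16].

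## 3 Black-box Certificates Yield Ellipsoids

### 3.1 Background

**Constrained Certification** We place the test point at the origin. A *classifier* is an element of $\mathcal F$, the set of Borel functions $\mathbb R^d\to[0,1]$. A *noise* is any Borel probability measure on $\mathbb R^d$. For a finite measure $\mu$, write $\mu(f)=\int f\,d\mu$ and $\mu_\delta(f)=\int f(z+\delta)\,d\mu(z)$. The bound of [1] is
$$L_\pi(p,\delta)=\inf\{\pi_\delta(h):h\in\mathcal F,\ \pi(h)\ge p\},\qquad L_\pi(p,\mathcal B)=\inf_{\delta\in\mathcal B}L_\pi(p,\delta).$$
It is at least its dual form
$$\Lambda_\pi(p,\mathcal B)=\sup_{\lambda\ge0}\Big\{\lambda p-\sup_{\delta\in\mathcal B}\mathbb D(\lambda\pi\,\|\,\pi_\delta)\Big\},\qquad \mathbb D(\lambda\pi\,\|\,\pi_\delta)=\sup_{h\in\mathcal F}\{\lambda\pi(h)-\pi_\delta(h)\}.$$
At $\lambda=1$ the discrepancy is the total variation distance $\mathrm{TV}(\pi,\pi_\delta)$.

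Let $B_q$ be the unit $\ell_q$ ball. An *ellipsoid* is a set $\mathcal E=\{\delta:\delta^\top W\delta\le1\}$ with $W\succ0$, and $\|\delta\|_{\mathcal E}=(\delta^\top W\delta)^{1/2}$.

**General Certifiers** An *$N$-query certifier* for $(\pi,\mathcal B,\tau)$ is a measurable randomized algorithm that evaluates $f$ at no more than $N$ adaptively chosen points. It must accept with probability at most $1/3$ whenever $\inf_{\delta\in\mathcal B}\pi_\delta(f)<\tau$. It *certifies* $f$ if it accepts with probability at least $2/3$. Its running time is unrestricted.

### 3.2 Regularizing an Arbitrary Distribution

**Theorem 1.** *Let $q\in[2,\infty]$, $\mathcal B=rB_q$ with $r>0$, and $\eta\in(0,1]$. Let $\pi$ be any noise.*

*I) There are an axis-parallel ellipsoid $\mathcal E\supseteq\mathcal B$ and a random pair $(\xi,H)$, with $\xi\in\mathcal B$ and $H\subseteq\mathbb R^d$, such that*
$$\Pr(y\in H)\le\eta\quad\text{for every }y\in\mathbb R^d,\tag{1}$$
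*and the sub-probability measure $\nu(h)=\mathbb E\,\pi_\xi(h\mathbf 1_{H^c})$ satisfies*
$$|\nu_\delta(h)-\nu(h)|\le8\sqrt{\log(8/\eta)}\;\|\delta\|_{\mathcal E}\quad\text{for all }h\in\mathcal F,\ \delta\in\mathbb R^d.\tag{2}$$

*II) If $\pi$ is invariant under coordinate permutations, $\mathcal E$ can be taken to be the Euclidean ball of radius $d^{1/2-1/q}r$.*

The proof is in Appendix A.1. Ordinary convolution does not suffice: for a point mass and $q=2$, no average of shifts within $\mathcal B$ satisfies (2) in high dimension. We instead take a softly trimmed average of shifted densities, and the trimmed mass defines $H$. The shifts are clipped Gaussians, and a recursion over scales absorbs the clipping error.

A first consequence concerns the original noise.

**Corollary 1.** *In the setting of Theorem 1, let $\Lambda=\Lambda_\pi(\cdot,\mathcal B)$. For every $f\in\mathcal F$ and $\delta\in\mathbb R^d$,*
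$$\pi_\delta(f)\ge\Lambda\Big(\Lambda\big(\pi(f)-\eta\big)-8\sqrt{\log(8/\eta)}\,\|\delta\|_{\mathcal E}\Big).$$

### 3.3 Converting Certificates

Applying $\Lambda$ twice can take the bound below $1/2$. Changing the noise avoids this.

**Theorem 2.** *Let $q\in[2,\infty]$, $\mathcal B=rB_q$, $N\ge1$ and $\gamma\in(0,1/2]$. For every noise $\pi$ there are a noise $\bar\nu$ and an axis-parallel ellipsoid $\mathcal E\supseteq\mathcal B$ with the following property. Suppose $f\in\mathcal F$ satisfies one of these conditions:*

*(a) $L_\pi(\min\{\pi(f),1-1/N\},\mathcal B)\ge1/2+\gamma$;*

*(b) some $N$-query certifier for $(\pi,\mathcal B,1/2+\gamma)$ certifies $f$.*

*Then*
$$\bar\nu(f)-\mathrm{TV}(\bar\nu,\bar\nu_\delta)\ge\frac12+\frac\gamma4\qquad\text{whenever}\qquad\|\delta\|_{\mathcal E}\le\frac{\gamma}{32\sqrt{\log(48N/\gamma)}}.$$
*For permutation-invariant $\pi$, $\mathcal E$ can be taken to be the Euclidean ball of radius $d^{1/2-1/q}r$.*

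Corollary 1 and Theorem 2 are proved in Appendix A.2. Since $\bar\nu$ does not depend on $f$, one replacement noise serves every certified point of a data set. All distributions in [1] are permutation-invariant, so their $\ell_\infty$ certificates convert into ordinary $\ell_2$ certificates.

**Remark** The cap $1-1/N$ in (a) models what $N$ samples can establish. A margin also arises from the slack in a confidence bound. Suppose $L_\pi(p,\mathcal B)\ge1/2$ and $\pi(f)\ge p+2\varepsilon$. Rescaling $h$ by $p/(p+\varepsilon)$ gives $L_\pi(p+\varepsilon,\mathcal B)\ge(1+\varepsilon)/2$. Thus (a) holds with $N=1/\varepsilon$ and $\gamma=\varepsilon/2$.

## 4 The Largest Gain from Tailoring the Distribution

We compare two radii of a classifier $f$, each optimized over all noises.

- The *tailored radius* $r_q(f;N,\gamma)$ is the supremum of $r$ such that condition (a) holds for some $\pi$ with $\mathcal B=rB_q$.
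- The *ellipsoidal radius* $\rho_q(f)$ is the supremum of $\rho$ such that some noise $\nu$ and some ellipsoid $\mathcal E\supseteq\rho B_q$ satisfy
$$L_\nu(\nu(f),\delta)>1/2\quad\text{for all }\delta\in\mathcal E.\tag{3}$$

Empty suprema are zero. The ellipsoidal competitor knows its accuracy exactly, needs no margin, and may orient $\mathcal E$ freely. Let $G_q(d,N,\gamma)$ be the least $G$ such that $r_q(f;N,\gamma)\le G\rho_q(f)$ for every $f\in\mathcal F$.

**Theorem 3.** *For all $d\ge1$, $0<\gamma\le2^{-8}$ and $N\ge\gamma^{-2}$,*
$$G_q(d,N,\gamma)\asymp\begin{cases}d^{1/q-1/2},&1\le q\le2,\\[4pt]\min\Big\{d^{1/2-1/q},\ \dfrac{\sqrt{\log N}}{\gamma}\Big\},&2\le q\le\infty.\end{cases}$$
*The implied constants are absolute.*

The upper bounds come from Theorem 2 and the inclusions between $\ell_q$ and $\ell_2$ balls. The lower bounds come from the following two classifiers. Proofs are in Appendices A.3–A.5.

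### 4.1 $\ell_q$ Regions with $q\le2$

For each $i\le d$, take a box with half-width $d^{-1/q}$ in coordinate $i$ and half-width $d$ in the others. Place these boxes at pairwise $\ell_\infty$ distance greater than $8$, and let $f$ indicate their union.

**Proposition 1.** *Under the assumptions of Theorem 3, for every $q\in[1,\infty]$, this classifier has $r_q(f;N,\gamma)\ge1/4$ and $\rho_q(f)\le4d^{1/2-1/q}$.*

### 4.2 $\ell_q$ Regions with $q\ge2$

Assume $d\ge2^{12}$. Let $\theta=2^{-k}$ be the smallest power of two that is at least $\max\{4\gamma,d^{-1/2}\}$. Then $k\ge6$ and $2^k\le\sqrt d$. Set
$$\Delta=d^{1/2-1/q},\qquad n=\min\{N,e^d\},\qquad\sigma=\frac{2\Delta}{\sqrt{\log n}},\qquad R=3\sigma+1.$$
Give each coordinate a label $c_i\in\mathbb F_2^k$, using every label at least $d/2^{k+1}$ times. Define
$$Q(x)=\sum_{i=1}^d\lfloor x_i\rfloor c_i\in\mathbb F_2^k,\qquad T=\{a\in\mathbb F_2^k:(a_1,a_2)\ne(0,0),\ (a_3,a_4)\ne(0,0)\}.$$
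The set $T$ has density $9/16$, so it has a subset $S$ of density $1/2+\theta$. Put $P=\{x:Q(x)\in S\}$. We restrict this periodic pattern to a Euclidean ball, the toy classifier of [1]:
$$f(x)=\mathbf 1\{x\in P,\ \|x\|_2\le R\sqrt d\}.\tag{4}$$
Let $\mu$ be the convolution of $\mathcal N(0,\sigma^2I)$ with the uniform distribution on $[-1,1]^d$. The tailored noise is $\pi=\mu(\,\cdot\mid f=1)$.

**Proposition 2.** *Under the assumptions of Theorem 3, with $q\ge2$ and $d\ge2^{12}$, there is an absolute constant $C$ such that:*

*I) $\pi(f)=1$ and $L_\pi(1-1/N,\frac12B_q)\ge1/2+\gamma$;*

*II) $\rho_q(f)\le C\big(\Delta^{-1}+\gamma/\sqrt{\log N}\big)$.*

**Remark** Take $q=\infty$, $N=d\ge2^{16}$ and $\gamma=d^{-1/2}$. Then $\pi$ certifies $\ell_\infty$ radius $1/2$, while no noise certifies an $\ell_2$ radius above an absolute constant in the sense of (3).

Part I also gives a certifier: draw $\lceil2N\rceil$ samples from $\pi$ and accept if all values equal $1$. Hence the loss in Theorem 2 is tight in case (b) too, whenever $\gamma^{-1}\sqrt{\log N}\le\Delta$ in this parameter range.

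## 5 Conclusion

The equivalence in Proposition 4 of [1] extends, after a change of noise and a dimension-free loss, to every additive noise and every black-box certifier. For $q>2$, tailoring can gain a power of $d$ only through a polynomially small margin or superpolynomially many queries. For $q<2$ it can do so with neither.

Our constants are too large to assess gains of a few percent, and we give no efficient sampler for $\bar\nu$. An efficient conversion, and the exact order of $G_q$ when $N<\gamma^{-2}$, are left open.

## Broader Impact

This work is theoretical. It limits what smoothing can certify and gives no attack on deployed models.

## A Proofs

### A.1 Proof for Theorem 1

By scaling, assume $r=1$. We use Fan's minimax theorem [17] in the following form. If $X$ is compact and convex, $Y$ is convex, and $\Psi:X\times Y\to\mathbb R$ is continuous and concave in $x$ and convex in $y$, then $\max_x\inf_y\Psi=\inf_y\max_x\Psi$.

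#### A.1.1 Thinnings

A *$(t,\eta)$-thinning* of a measure $\mu$ is a measure of the form
$$h\mapsto\mathbb E\,\mu_\xi\big((1-\phi)h\big).$$
Here $(\xi,\phi)$ is random, $\xi\in tB_q$, and $\phi:\mathbb R^d\to[0,1]$ is jointly measurable with $\mathbb E\phi(y)\le\eta$ for every $y$. If $\mu$ has density $u$, the thinning has density $\mathbb E[(1-\phi(y))u(y-\xi)]$.

Mixing the laws of $(\xi,\phi)$ shows that the $(t,\eta)$-thinnings of $\mu$ form a convex set. Moreover, a $(t',\eta')$-thinning of a $(t,\eta)$-thinning is a $(t+t',\eta+\eta')$-thinning. Indeed, take the two pairs $(\xi,\phi)$ and $(\xi',\phi')$ independent. Their composition has shift $\xi+\xi'$ and deletion function
$$1-(1-\phi(y-\xi'))(1-\phi'(y))\le\phi(y-\xi')+\phi'(y).$$

Call $u\ge0$ *regular* if it is Lipschitz, $\int u\le1$ and $\nabla u\in L^1$. Define
$$\mathcal A=\{A\succeq0:\|\operatorname{diag}A\|_{q/2}\le1\},\qquad J_A(u)=\int\sqrt{\nabla u^\top A\nabla u},\qquad J(u)=\max_{A\in\mathcal A}J_A(u).$$
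Since $q\ge2$, the set $\mathcal A$ is compact and convex. The functional $J_A(u)$ is convex in $u$, and continuous and concave in $A$.

#### A.1.2 One smoothing step

**Lemma 1.** *Let $u$ be regular, $A\in\mathcal A$, $t>0$ and $\eta\in(0,1]$. There is a regular $(t,\eta)$-thinning $v$ of $u$ with*
$$J_A(v)\le\frac4t\sqrt{\log(2/\eta)}+\frac14J(u).$$

*Proof.* Let $U=A^{1/2}$ and $g\sim\mathcal N(0,I)$. Clip $(Ug)_i$ to $[-2\sqrt{A_{ii}},2\sqrt{A_{ii}}]$, multiply by $t/2$, and call the resulting vector $\zeta=\zeta(g)$. Then $\zeta\in tB_q$. Almost surely its Jacobian is $\frac t2\Gamma U$, where $\Gamma$ is diagonal and
$$\Gamma_{ii}=\mathbf 1\{|(Ug)_i|\le2\sqrt{A_{ii}}\}.$$

For $z\ge0$ and $b>0$, let $\Theta_b(z)=zb/(z+b)$, and let $\Theta_0=0$. We have $0\le\Theta_b(z)\le\min\{z,b\}$ and $0\le\Theta_b'\le1$. With $\epsilon=\eta^2/4$, define
$$F_b(y)=\mathbb E\,\Theta_b(u(y-\zeta)),\qquad v(y)=\sup_{b\ge0}\{F_b(y)-\epsilon b\}\ge0.$$
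Each $F_b$ has Lipschitz constant at most that of $u$, so $v$ is Lipschitz.

**The function $v$ is a thinning.** Fix $y$ and write $Z=u(y-\zeta)$. Set $a_b=Z/(Z+b)$ for $b>0$, and $a_0=\mathbf 1\{Z>0\}$. The derivative of $F_b(y)$ in $b$ is $\mathbb Ea_b^2$, which is continuous on $[0,\infty)$, nonincreasing, and tends to zero. The supremum is therefore attained at
$$b(y)=\min\{b\ge0:\mathbb Ea_b^2\le\epsilon\},$$
a Borel function of $y$.

Write $b=b(y)$ and $a=a_b$. If $b>0$, then $\mathbb Ea^2=\epsilon$ and
$$v(y)=\mathbb E[\Theta_b(Z)-ba^2]=\mathbb E[(1-a)^2Z].$$
If $b=0$, both ends of this identity are zero. Set $\phi(y)=1-(1-a)^2$. Then $\mathbb E\phi(y)\le2\mathbb Ea\le2\sqrt\epsilon=\eta$, as required.

**The gradient of $v$.** By Rademacher's and Fubini's theorems, almost every $y$ has two properties: $v$ is differentiable at $y$, and $u$ is almost surely differentiable at $y-\zeta$. Fix such a $y$ and freeze $b=b(y)$. Dominated convergence shows that $F_b$ is differentiable at $y$. Since $v-F_b$ has a minimum at $y$,
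$$\nabla v(y)=\mathbb E[\Theta_b'(Z)\nabla u(y-\zeta)].$$
Thus $\nabla v\in L^1$, and $v$ is regular.

The function $Y(g)=\Theta_b(u(y-\zeta(g)))$ is bounded and Lipschitz. Almost surely its gradient is $-\frac t2\Theta_b'(Z)\,U\Gamma\nabla u(y-\zeta)$. Gaussian integration by parts, $\mathbb E\nabla Y=\mathbb E[gY]$, gives
$$U\nabla v(y)=-\frac2t\,\mathbb E[gY]+\mathbb E\big[\Theta_b'(Z)\,U(I-\Gamma)\nabla u(y-\zeta)\big].\tag{5}$$

**The first term of (5).** It vanishes if $b=0$. Otherwise $m=\mathbb EY\ge\epsilon b>0$, because $v(y)\ge0$. Hence $Y/m\le1/\epsilon$. For a unit vector $e$ and $s>0$, Jensen's inequality yields
$$\exp\Big(\frac sm\mathbb E[Y\langle e,g\rangle]\Big)\le\frac1m\mathbb E\big[Ye^{s\langle e,g\rangle}\big]\le\frac{e^{s^2/2}}\epsilon.$$
Optimizing over $s$ and $e$, and using $m\le\mathbb EZ$, we obtain
$$\|\mathbb E[gY]\|_2\le m\sqrt{2\log(1/\epsilon)}\le2\sqrt{\log(2/\eta)}\;\mathbb Eu(y-\zeta).$$
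The norm of the first term therefore integrates to at most $\frac4t\sqrt{\log(2/\eta)}$.

**The second term of (5).** By translation invariance and Jensen's inequality, its norm integrates to at most
$$\int\mathbb E\|U(I-\Gamma)\nabla u(x)\|_2\,dx\le J_{A'}(u),\qquad A'=\mathbb E[(I-\Gamma)A(I-\Gamma)].$$
We have $A'\succeq0$ and $A'_{ii}=\Pr(|g_1|>2)A_{ii}\le A_{ii}/16$. Thus $16A'\in\mathcal A$ and $J_{A'}(u)\le J(u)/4$. ∎

#### A.1.3 Recursion over scales

Let $M(t,\eta)$ be the infimum of $J$ over the regular $(t,\eta)$-thinnings of $\pi$. Fix a smooth probability density $\kappa$ supported in $B_q$. Convolving $\pi$ with $t^{-d}\kappa(\cdot/t)$ shows that such thinnings exist and that $M(t,\eta)\le J(\kappa)/t$.

By minimax, $M(2t,2\eta)=\max_A\inf_vJ_A(v)$, where $v$ ranges over the regular $(2t,2\eta)$-thinnings of $\pi$. Lemma 1 and composition therefore give
$$M(2t,2\eta)\le\frac4t\sqrt{\log(2/\eta)}+\frac14M(t,\eta).$$
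Iterate along the pairs $(2^{-j},2^{-j}\eta)$. The remainder after $j$ steps is at most $2^{-j}J(\kappa)$, which tends to zero. Hence
$$M(1,\eta)\le16\sum_{j\ge1}2^{-j}\sqrt{\log(2^{j+1}/\eta)}<16\sqrt{\log(8/\eta)}=:K.$$
The last step uses strict concavity of the square root and $\sum_{j\ge1}2^{-j}(j+1)=3$. Fix a regular $(1,\eta)$-thinning $u$ of $\pi$ with $J(u)\le K$.

#### A.1.4 The ellipsoid

Let $V(\delta)=\int|\langle\delta,\nabla u\rangle|$ and
$$\mathcal W=\Big\{w\ge0:\sum_iw_i\delta_i^2\le1\text{ for all }\delta\in B_q\Big\}.$$
This set is compact and convex. Let $\delta$ be a finitely supported random vector, and put $A=\mathbb E\delta\delta^\top$. Minkowski's integral inequality and $\ell_{q/2}$ duality give
$$\mathbb EV(\delta)^2\le J_A(u)^2\le K^2\|\operatorname{diag}A\|_{q/2}=K^2\max_{w\in\mathcal W}\mathbb E\sum_iw_i\delta_i^2.$$
Apply minimax to $w$ and the law of $\delta$. It gives a single $w\in\mathcal W$ with
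$$V(\delta)^2\le K^2\sum_iw_i\delta_i^2\quad\text{for all }\delta.\tag{6}$$
If $u\ne0$, then every $V(e_i)$ is positive, so every $w_i$ is positive. If $u=0$, choose any positive $w\in\mathcal W$. Thus $\mathcal E=\{\delta:\sum_iw_i\delta_i^2\le1\}$ is an ellipsoid containing $B_q$.

Let $\nu$ have density $u$. For $h\in\mathcal F$,
$$|\nu_\delta(h)-\nu(h)|\le\tfrac12\|u(\cdot-\delta)-u\|_1\le\tfrac12V(\delta),$$
which proves (2). Let $(\xi,\phi)$ represent $u$ as a thinning, and put $H=\{y:\phi(y)>\omega\}$ with $\omega$ independent and uniform on $[0,1]$. This gives (1) and the stated formula for $\nu$, proving part I.

For part II, first average $u$ over coordinate permutations. The average is still a regular $(1,\eta)$-thinning of $\pi$, and $J$ does not increase. Then every permutation of $w$ satisfies (6), and so does their average. A constant vector in $\mathcal W$ has entries at most $d^{2/q-1}$, so (6) holds with every $w_i=d^{2/q-1}$. ∎

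### A.2 Proofs for Corollary 1 and Theorem 2

**Corollary 1.** Write $D_\lambda=\sup_{\delta\in\mathcal B}\mathbb D(\lambda\pi\|\pi_\delta)$. By (1), $\mathbb E\pi(H)\le\eta$. Hence
$$\nu(f)\ge\lambda\,\mathbb E\pi(f\mathbf 1_{H^c})-D_\lambda\ge\lambda(\pi(f)-\eta)-D_\lambda,$$
so $\nu(f)\ge\Lambda(\pi(f)-\eta)$. Since $-\xi\in\mathcal B$, every $h\in\mathcal F$ also satisfies
$$\pi(h)\ge\lambda\,\mathbb E\pi_\xi(h)-D_\lambda\ge\lambda\nu(h)-D_\lambda.$$
Taking $h=f(\cdot+\delta)$ gives $\pi_\delta(f)\ge\Lambda(\nu_\delta(f))$. Now apply (2) and the monotonicity of $\Lambda$. ∎

**Theorem 2.** Apply Theorem 1 with $\eta=\gamma/(6N)$, and put $\tau=1/2+\gamma$. We first show that $\nu(f)\ge\tau-3N\eta$.

*Case (a).* Let $p=\min\{\pi(f),1-1/N\}$. Suppose $\pi(h)\ge p-t$ with $0\le t<1/N$. The classifier $h'=(1-Nt)h+Nt$ satisfies
$$1-\pi(h')\le(1-Nt)(1-p+t)\le(1-Nt)(1+Nt)(1-p)\le1-p.$$
Thus $\pi_\delta(h)\ge\pi_\delta(h')-Nt\ge\tau-Nt$ for $\delta\in\mathcal B$. The bound $\pi_\delta(h)\ge\tau-Nt$ is trivial when $t\ge1/N$. Take $h=f\mathbf 1_{H^c}$, $t=\pi(H)$ and $\delta=\xi$. Averaging gives $\nu(f)\ge\tau-N\eta$.

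*Case (b).* Run the certifier on $f$, with coins independent of $(\xi,H)$. By (1), some query lies in $H$ with probability at most $N\eta$. By Markov's inequality, with probability at least $1-3N\eta$ over $(\xi,H)$, the conditional probability of such a query is below $1/3$.

If no query lies in $H$, the runs on $f$ and on $f\mathbf 1_{H^c}$ coincide. For these $H$, the certifier therefore accepts $f\mathbf 1_{H^c}$ with probability above $1/3$. This forces $\pi_\xi(f\mathbf 1_{H^c})\ge\tau$. Hence $\nu(f)\ge(1-3N\eta)\tau\ge\tau-3N\eta$.

In both cases $\nu(f)\ge1/2+\gamma/2$. If $\nu=0$, no classifier satisfies (a) or (b), and there is nothing to prove. Otherwise let $m=\nu(\mathbb R^d)\le1$ and $\bar\nu=\nu/m$. For $\delta$ in the stated range, (2) gives
$$\bar\nu(f)-\mathrm{TV}(\bar\nu,\bar\nu_\delta)\ge\frac1m\Big(\frac12+\frac\gamma2-8\sqrt{\log(48N/\gamma)}\,\|\delta\|_{\mathcal E}\Big)\ge\frac12+\frac\gamma4.\qquad∎$$

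### A.3 Proof for Proposition 1

Write $w=d^{-1/q}$, and let $\pi$ be uniform on the union of the boxes. The boxes have equal volume, so
$$\mathrm{TV}(\pi,\pi_\delta)\le\frac1d\sum_i\Big(\frac{|\delta_i|}{2w}+\frac{\|\delta\|_1}{2d}\Big)\le\|\delta\|_q.$$
Hence $L_\pi(1-1/N,\frac14B_q)\ge3/4-1/N\ge1/2+\gamma$.

Suppose (3) holds with $\rho\ge4w\sqrt d$. Since $\rho e_i\in\mathcal E$, we have $W_{ii}\le\rho^{-2}$. For $\delta$ uniform on $[-4w,4w]^d$, it follows that $\mathbb E\,\delta^\top W\delta\le1/3$. Thus $\Pr(\delta\in\mathcal E)\ge2/3$, and (3) implies $\mathbb E\nu_\delta(f)\ge1/3$.

On the other hand, each cube $x+[-4w,4w]^d$ meets at most one box, and that box occupies at most a quarter of it. So $\mathbb Ef(x+\delta)\le1/4$ for every $x$, a contradiction. ∎

### A.4 Proof for Proposition 2

#### A.4.1 Proof for (I)

Let $z\sim\mu$, $\|\delta\|_q\le1/2$ and $s=1/2+\theta$. The vector $z$ is uniform modulo $2\mathbb Z^d$. Since the labels span $\mathbb F_2^k$, the value $Q(z)$ is uniform and independent of the fractional parts of $z$. Therefore $\mu(P)=s$, and
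$$Q(z+\delta)=Q(z)+\sum_i\beta_ic_i,$$
where the $\beta_i\sim\mathrm{Bernoulli}(|\delta_i|)$ are independent of each other and of $Q(z)$. Fourier expansion on $\mathbb F_2^k$ gives
$$\Pr(z\in P,\ z+\delta\in P)=\sum_{a\in\mathbb F_2^k}\widehat{\mathbf 1_S}(a)^2\prod_{i:\langle a,c_i\rangle=1}(1-2|\delta_i|)\ge s^2.\tag{7}$$
Indeed, every term is nonnegative and $a=0$ contributes $s^2$.

Gaussian concentration gives $\Pr(\|z\|_2>R\sqrt d)\le e^{-2d}\le1/n$. In particular $\mu(f)>0$, so $\pi$ is well defined and $\pi(f)=1$.

Take $h\in\mathcal F$ with $\pi(h)\ge1-1/N$, and put $\psi=(1-h)\mathbf 1_P$. Then $\mu(\psi)\le1/N+1/n\le2/n$. Apply Hölder's inequality with exponents $4/3$ and $4$ to the likelihood ratio of the Gaussian part of $\mu$. Since $\|\delta\|_2\le\Delta/2$,
$$\mu_\delta(\psi)\le\mu(\psi)^{3/4}\exp\Big(\frac{3\|\delta\|_2^2}{2\sigma^2}\Big)\le(2/n)^{3/4}n^{3/32}\le n^{-1/2}.$$
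Pointwise,
$$f(z)h(z+\delta)\ge\mathbf 1_P(z)\mathbf 1_P(z+\delta)-\mathbf 1\{\|z\|_2>R\sqrt d\}-\psi(z+\delta).$$
Using (7), $\mu(f)\le s$ and $s\ge1/2$, we obtain
$$\pi_\delta(h)\ge\frac{s^2-n^{-1}-n^{-1/2}}s\ge s-3n^{-1/2}.$$
Finally, $N\ge\gamma^{-2}\ge16\theta^{-2}$ and $e^d\ge16d\ge16\theta^{-2}$. Thus $n^{-1/2}\le\theta/4$, and $\pi_\delta(h)\ge1/2+\theta/4\ge1/2+\gamma$. ∎

#### A.4.2 Proof for (II)

Suppose $\nu$ and $\mathcal E=\{\delta:\delta^\top W\delta\le1\}\supseteq\rho B_q$ satisfy (3).

**Shifts inside the ellipsoid.** Averaging over the vectors $\rho d^{-1/q}(\pm1,\dots,\pm1)$ gives $\operatorname{tr}W\le d/(\rho\Delta)^2$. Call a coordinate $i$ *light* if $W_{ii}\le16/(\rho\Delta)^2$. At most $d/16$ coordinates are not light, and $\pm(\rho\Delta/4)e_i\in\mathcal E$ for each light $i$.

Every label is used at least $d/2^{k+1}$ times, so at least $7/8$ of the labels occur on light coordinates. Since this is more than half, every $a\in\mathbb F_2^k$ equals $c_i+c_j$ for some light $i,j$. Set $v_a=e_i+e_j$. Then $Q(x+v_a)=Q(x)+a$ and $\|v_a\|_2\le2$.

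We may assume $\rho\Delta\ge16$, as otherwise the claim holds. Let $\ell\ge2$ be the largest even integer with $\ell+2\le\rho\Delta/4$. By convexity, $v_a$ and $v_a+\ell e_i$ lie in $\mathcal E$ for every $a$ and every light $i$.

**The noise has mass outside $P$.** Let $\mathcal K=\{x:\|x\|_2\le2R\sqrt d\}$, and take $a$ uniform on $T$. If $x\in P$, then $Q(x)\in T$, so $\Pr(Q(x)+a\in T)=4/9$. If $x\notin\mathcal K$, then $f(x+v_a)=0$. Since $\nu_{v_a}(f)>1/2$ by (3),
$$\frac12<\frac49\nu(P)+\nu(\mathcal K\setminus P)\le\frac49+\frac59\nu(\mathcal K\setminus P).$$
Thus $\nu(\mathcal K\setminus P)>1/10$.

Each $x\in\mathcal K$ has at most $d/16$ coordinates with $|x_i|>8R$. So at least $14/15$ of the light coordinates satisfy $|x_i|\le8R$. By averaging, we can fix a light $i$ such that
$$\nu(\Omega)>\frac1{11},\qquad\Omega=\{x\notin P:|x_i|\le8R\}.\tag{8}$$

**That mass must be widely spread.** For $a\in\mathbb F_2^k$, let $\varepsilon_a=\nu_{v_a}(P)-1/2>0$. The average of $\varepsilon_a$ over all $a$ is $\theta$. Define
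$$X_a=\{x:Q(x)\in S,\ Q(x)+a\in S\},\qquad Y_a=\{x:Q(x)\notin S,\ Q(x)+a\notin S\}.$$
Condition (3) at $\delta=0$ gives $\nu(P)>1/2$. Hence
$$\nu(X_a)-\nu(Y_a)=\nu(P)+\nu_{v_a}(P)-1>0.$$
For $t\in\mathbb R$, set
$$h=\mathbf 1_P+\mathbf 1_{Y_a\cap\{x_i\le t\}}-\frac{\nu(Y_a\cap\{x_i\le t\})}{\nu(X_a)}\mathbf 1_{X_a}.$$
Then $h\in\mathcal F$ and $\nu(h)=\nu(P)\ge\nu(f)$.

The shift $\delta=v_a+\ell e_i$ adds $a$ to $Q$, because $\ell$ is even. Since $a+a=0$, it preserves $X_a$ and $Y_a$. Also $\delta_i\ge\ell$. Condition (3) therefore gives
$$\frac12<\nu_\delta(h)\le\frac12+\varepsilon_a-\nu\big(Y_a\cap\{t-\ell<x_i\le t\}\big).$$
Cover $[-8R,8R]$ by at most $16R/\ell+1$ intervals $(t-\ell,t]$. This yields
$$\nu(Y_a\cap\Omega)\le(16R/\ell+1)\,\varepsilon_a.$$
Each point of $\Omega$ belongs to $Y_a$ for a fraction $1/2-\theta$ of all $a$. Averaging over $a$ and using (8),
$$\frac{1/2-\theta}{11}<\Big(\frac{16R}\ell+1\Big)\theta.$$
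Since $\theta\le1/64$, this implies $16R\theta/\ell>1/36$, that is, $\ell<576R\theta$.

By the choice of $\ell$ we have $\rho\Delta<4(\ell+4)$. Substituting $R=6\Delta/\sqrt{\log n}+1$ gives
$$\rho\le\frac{52}\Delta+\frac{13824\,\theta}{\sqrt{\log n}}.$$
If $n=e^d$, then $\theta/\sqrt{\log n}\le1/\Delta$. If $n=N$, then $\theta\le8\gamma+2/\sqrt d$ gives $\theta/\sqrt{\log n}\le8\gamma/\sqrt{\log N}+2/\Delta$. This proves the claim. ∎

### A.5 Proof for Theorem 3

A certificate for $rB_q$ covers its inscribed Euclidean ball, which contains $rd^{-|1/2-1/q|}B_q$. Thus $G_q\le d^{|1/2-1/q|}$ for every $q$. For $q\ge2$, Theorem 2 and $48N/\gamma\le N^2$ also give $G_q\le46\sqrt{\log N}/\gamma$.

Proposition 1 gives $G_q\ge d^{1/q-1/2}/16$ for every $q$. This settles $q\le2$. It also settles $q\ge2$ with $d<2^{12}$, where the claimed order is bounded by a constant. For $q\ge2$ and $d\ge2^{12}$, Proposition 2 gives
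$$G_q(d,N,\gamma)\ge\frac1{4C}\min\Big\{d^{1/2-1/q},\ \frac{\sqrt{\log N}}\gamma\Big\}.\qquad∎$$
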